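\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\BB{\mathbb{B}}
\def\vt{\vartheta}
\def\ve{\varepsilon}
\def\dd{{\rm d}}
\def\MI{{\rm I}}
\def\En{{\rm H}}
\def\Cp{{\cal C}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ Possible Rates of Convergence.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source on the plane is observed by $k$ detectors. Each records a delayed
Poisson signal in Poisson noise, with intensities proportional to $n$. We ask
which rates of localization are possible when the shape of the signal is
arbitrary but does not depend on $n$. For a sequence $J_n\uparrow\infty$ we
show that some continuous signal has minimax mean square error of order
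$1/(nJ_n)$, up to a constant factor in $n$, if and only if
$\sum n^{-2}\ln J_n<\infty$. This restriction holds for all signals of the
class $L\log L$ and fails for every monotone front outside it. For signals of
given height and duration, and sources away from the lines joining the
detectors, we find the exact bound on the corresponding series. With equal
detectors it is $k/2$ times the bound that a single detector obeys when it
estimates its own arrival time.
\end{abstract}

\textbf{Key words}: Inhomogeneous Poisson process, source localization,
GPS-localization, minimax rate, choice of signal, thinning, Poisson channel.

\section{Introduction}

We study the model of Chernoyarov and Kutoyants \cite{CK}. A source at an
unknown point $\vt\in\Theta\subset\mathbb R^2$ is switched on at time $0$.
Detectors at known points $\vt_1,\ldots,\vt_k$ record independent Poisson
processes $X^n=(X_1,\ldots,X_k)$ with intensities
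\begin{align*}
n\lambda_j\left(t-\tau_j(\vt)\right)+n\lambda_0,\quad 0\le t\le T,\qquad
\tau_j(\vt)=\nu^{-1}\|\vt_j-\vt\|.
\end{align*}
The speed $\nu>0$, the noise $\lambda_0>0$ and the signals $\lambda_j\ge0$
are known, and $\lambda_j(t)=0$ for $t\le0$. The same formula describes a
receiver that finds its own position from $k$ emitters. In that case the
signals can be chosen. We measure the quality of localization by
\begin{align*}
R_n=\inf_{\bar\vt_n}\sup_{\vt\in\Theta}\Ex_\vt\|\bar\vt_n-\vt\|^2,
\qquad n\to\infty .
\end{align*}

The introduction of \cite{CK} lists the rates produced by fronts
$\lambda_j(t)=at^\kappa$. Written in the form $1/(nJ_n)$, the mean square
errors are as follows.
\begin{description}
\item[Smooth case.] $J_n=1$ for $\kappa>\frac12$, and $J_n=\ln n$ for
$\kappa=\frac12$ \cite{CK}.
\item[Cusp case.] $J_n=n^{(1-2\kappa)/(1+2\kappa)}$ for $0<\kappa<\frac12$
\cite{CDK}.
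\item[Change-point case.] $J_n=n$ for $\kappa=0$ \cite{FKT}.
\item[Explosion case.] Higher powers of $n$ appear for $\kappa<0$ (see
\cite{D11} for one arrival time).
\end{description}
It is natural to ask how this list continues: \emph{which rates are produced
by some signal?} We show that a nondecreasing sequence $J_n$ is subject to one
restriction only,
\begin{align}\label{ser}
\sum_{n\ge1}\frac{\ln J_n}{n^2}<\infty .
\end{align}
Thus a fixed continuous signal can give the error
$\exp\{-n/(\ln n)^{1.01}\}$, while no bounded signal gives $\exp\{-n/\ln n\}$.

Exponentially small errors are known to be possible when the model is chosen
anew for each $n$. See Burnashev and Kutoyants \cite{BK} for the Poisson
channel and Merhav \cite{M} for a delay in Gaussian noise. Compton and Valiant
\cite{CV} use rough location families, also depending on $n$, to show that
two-point lower bounds can be far from attainable.

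The closest work we know concerns a Gaussian channel with unknown noise level
and an unrestricted encoder. There K\"oken and Tuncel \cite{KT} showed that an
exponential dependence of the error on the signal-to-noise ratio needs infinite
energy, and \cite{BT}, \cite{LK} bound the energy needed for power laws. The
ideas of comparing several noise levels and of sending one layer for each level
come from this literature. Our setting is more rigid, since the parameter acts
only by delaying a bounded function and each detector depends on one distance
only. We also prescribe the risk from below as well as from above.

Section 2 proves the criterion \eqref{ser}. Section 3 gives the exact constant,
which is where the geometry of the plane enters. Section 4 treats unbounded
signals.

\section{Main result}

Throughout, $\Theta$ is nonempty, open, bounded and convex, and
$\beta=\max_j\sup_\Theta\tau_j<T$. The detectors are distinct and
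$\vt_1,\vt_2,\vt_3$ are not collinear. Estimators may be randomized. The
letters $c,C$ denote positive constants that do not depend on $n$ or $\vt$.

Subtracting the equations
$\nu^2\tau_j^2=\|\vt_j\|^2-2\langle\vt_j,\vt\rangle+\|\vt\|^2$ from one another
expresses $\vt$ as an affine function of $\tau_1^2,\tau_2^2,\tau_3^2$. So, as
in \cite[Section 3]{CK}, any estimators $\bar\tau_j\in[0,T]$ give an estimator
$\bar\vt$ with
\begin{align}\label{tri}
\|\bar\vt-\vt\|\le C\max_{j\le3}|\bar\tau_j-\tau_j(\vt)|.
\end{align}

\noindent Condition $\mathscr L$. {\it For all $j$ we have
$\int_0^T\lambda_j(t)\ln(1+\lambda_j(t))\,\dd t<\infty$.}

\medskip
All bounded signals and all fronts $at^\kappa$, $\kappa>-1$, satisfy this
condition.

\begin{theorem}\label{T1}
Let $1\le J_1\le J_2\le\ldots$ and $J_n\to\infty$.

{\rm a)} If \eqref{ser} holds, then there are an integer $K$ and a continuous
signal $\lambda$, positive for $t>0$ and common to all detectors, such that for
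all large $n$
\begin{align*}
\frac{c}{nJ_{Kn}}\le R_n\le\frac{C}{nJ_n}.
\end{align*}

{\rm b)} If \eqref{ser} fails, then for any signals satisfying $\mathscr L$,
any estimators $\bar\vt_n$ and almost all $\vt\in\Theta$
\begin{align*}
\liminf_{n\to\infty}\Pb_\vt\left(\|\bar\vt_n-\vt\|^2\le J_n^{-1}\right)=0 .
\end{align*}
In particular, $\limsup_n nJ_n\Ex_\vt\|\bar\vt_n-\vt\|^2=\infty$ for almost all
$\vt$.
\end{theorem}

If $J_{2n}\le CJ_n$, part a) says that $R_n\asymp1/(nJ_n)$. It also gives
signals with $\ln(1/R_n)\asymp n/(\ln n)^{\gamma}$ for every $\gamma>1$.
Bounded sequences $J_n$ correspond to the smooth case of \cite{CK}.

\medskip\noindent
{\bf Proof.} Part b) follows from Lemma \ref{L1}. The signal of part a) is
constructed in Lemma \ref{L2}, and its risk is bounded in Lemmas \ref{L3} and
\ref{L4}.

We write $\En$ for entropy and $\MI$ for mutual information. Let $U$ be uniform
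on a bounded Borel set $\BB\subset\mathbb R^d$ of positive measure. For real
$x>0$, let $X^x$ consist, given $U$, of finitely many independent Poisson
processes on $[0,T]$ with intensities $x\mu_j(U,t)$. Mutual information does not
exceed the mean Kullback--Leibler divergence from any fixed law. Hence, for any
positive functions $\bar\mu_j$,
\begin{align}\label{kl}
\MI(U;X^x)\le\Gamma x,\qquad
\Gamma=\sum_j\Ex\int_0^T{\cal K}\left(\mu_j(U,t),\bar\mu_j(t)\right)\dd t,
\end{align}
where ${\cal K}(u,v)=u\ln(u/v)-u+v$.

\begin{lemma}\label{L1}
Let $\Gamma<\infty$, $0<q\le1$ and $L_n\ge0$. Suppose that for each integer
$n\ge m$ some estimator based on $X^n$ satisfies
$\Pb(\|\bar U_n-U\|\le e^{-L_n})\ge q$. Then for every rational $a>1/q$
\begin{align*}
d\,(aq-1)\sum_{n\ge m}\frac{L_n}{n(n+1)}\le\Gamma a\ln a+\frac{C}{m},
\end{align*}
where $C$ depends only on $\BB$ and $a$.
\end{lemma}
{\bf Proof.} Put $g(x)=\MI(U;X^x)$. This function is nondecreasing, because
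the level $x$ can be lowered by thinning. We first recall why, for any law of
$U$ with finite $g$,
\begin{align}\label{conc}
g(ax)\le a\,g(x).
\end{align}
Let $a=r/r'$ with integers $r>r'$, and let $Y_1,\ldots,Y_r$ be conditionally
independent copies of $X^{x/r'}$. The sum of the first $l$ copies is sufficient
for them, so $g(lx/r')=\MI(U;Y_1,\ldots,Y_l)$. The increments of this sequence
equal $\MI(U;Y_l)-\MI(Y_l;Y_1,\ldots,Y_{l-1})$ and do not increase with $l$.
This gives \eqref{conc}.

Fix $n\ge m$ and $x\in[n,n+1)$. Divide $\mathbb R^d$ into cubes of side
$e^{-L_n}$ and let $V$ be the cube containing $U$. It takes at most $Ce^{dL_n}$
values, each with probability at most $Ce^{-dL_n}$. The estimator $\bar U_n$
can be computed from $X^x$ by thinning, and with probability at least $q$ it
confines $V$ to $3^d$ cubes. Using Fano's inequality we get
\begin{align*}
\En(V)\ge dL_n-C,\qquad \En(V\,|\,X^x)\le(1-q)\,dL_n+C.
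\end{align*}
Now write $g(y)=\MI(V;X^y)+\MI(U;X^y\,|\,V)$ for $y=x$ and $y=ax$, and apply
\eqref{conc} to the conditional laws of $U$ given $V$. This gives
\begin{align*}
a\,g(x)-g(ax)&\ge a\,\MI(V;X^x)-\En(V)\\
&=(a-1)\En(V)-a\,\En(V\,|\,X^x)\ge d\,(aq-1)L_n-C.
\end{align*}
On the other hand, for every $y>am$,
\begin{align*}
\int_m^y\frac{a\,g(x)-g(ax)}{x^2}\,\dd x
=a\int_m^{am}\frac{g(x)}{x^2}\,\dd x-a\int_y^{ay}\frac{g(x)}{x^2}\,\dd x
\le\Gamma a\ln a .
\end{align*}
Combining the last two inequalities and letting $y\to\infty$ proves the lemma.
\hfill$\square$

\medskip
Suppose that the lower limit in b) is positive on a set of positive measure.
Then there are $q>0$, $m$ and a Borel set $\BB\subset\Theta$ of positive measure
on which the probability in b) is at least $q$ for all $n\ge m$. Take $U=\vt$
and $\bar\mu_j=\lambda_0$. Condition $\mathscr L$ gives $\Gamma<\infty$, and
Lemma \ref{L1} with $L_n=\frac12\ln J_n$ gives \eqref{ser}. This proves b).

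\medskip
Assume now \eqref{ser}. Note that $\ln J_n=o(n)$, since
$n^{-1}\ln J_n\le\sum_{l\ge n}l^{-2}\ln J_l$. The signal will be a sum of
layers. The $i$-th layer is hidden in the noise until $n$ reaches a level of
order $n_i$. After that it supplies Fisher information of order $nJ_{n_i}$.

Put $n_0=1$ and let $n_i$ be the least $n\ge4n_{i-1}$ with
$J_n\ge3J_{n_{i-1}}$. Write $w_i=J_{n_i}$ and, for $i\ge1$,
\begin{align*}
b_i=\ln\frac{w_i}{w_{i-1}}>1,\qquad e_i=\frac{Bb_i}{n_i},\qquad
M_i=\left\lceil\sqrt{n_iw_i/b_i}\,\right\rceil ,
\end{align*}
where $B=2^{12}\bar\lambda$ and $\bar\lambda=\lambda_0+2$. Since
$\sum_{n_i\le n<4n_i}n^{-2}\ge3/(4n_i)$, condition \eqref{ser} implies
$\sum e_i<\infty$. The square root is at least $2$, so rounding multiplies it
by at most $3/2$. Using $e^b/b\ge\max(e,e^{b/2})$ we obtain, for $i\ge2$,
\begin{align}\label{M}
M_i\ge\max\left(2,e^{b_i/4}\right)M_{i-1},\qquad Bw_i\le e_iM_i^2\le3Bw_i .
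\end{align}
To keep the signal bounded we use the classical device of a quadratic phase:
\begin{align*}
F_i(t)=\sqrt{\frac{2e_i}{M_i}}\sum_{l=M_i+1}^{2M_i}
\cos2\pi\left(l(t-t_i)-\frac{s_i(l-M_i)^2}{2M_i}\right).
\end{align*}

\begin{lemma}\label{L2}
One can choose $s_i$, $t_i$ and $i_0\ge2$ with $M_{i_0}\ge8$ so that the series
$\sum_{i\ge i_0}|F_i|$ converges uniformly and its sum is at most $1/2$.
\end{lemma}
{\bf Proof.} Put $r_i=\sum_{l\ge i}e_l$ and $s_i=e_ir_i^{-1/2}+M_i^{-1/4}$.
Then $\sum s_i<\infty$, because $e_ir_i^{-1/2}\le2(r_i^{1/2}-r_{i+1}^{1/2})$.
For large $i_0$ we can therefore choose the $t_i$ so that the arcs
$[t_i-s_i,t_i+2s_i]$, $i\ge i_0$, are disjoint modulo $1$.

We use two standard bounds for $|\sum_{M<l\le2M}\exp(2\pi{\rm i}f(l))|$
\cite[Theorems 2.1, 2.2]{GK}. It is at most $C/s$ if $f'$ is monotone and stays
at distance at least $s$ from the integers. It is at most
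$C(M\sigma^{1/2}+\sigma^{-1/2})$ if $|f''|=\sigma$. For the phase of $F_i$ we
have $|f''|=s_i/M_i$ and $f'\in[t-t_i-s_i,\,t-t_i]$. Hence
$|F_i|\le C(e_i/s_i)^{1/2}\le Cr_i^{1/4}$ everywhere, and
$|F_i|\le CM_i^{-1/4}$ outside the $i$-th arc. Thus
\begin{align*}
\sup_t\sum_{i\ge l}|F_i(t)|\le Cr_l^{1/4}+C\sum_{i\ge l}M_i^{-1/4},
\qquad l\ge i_0,
\end{align*}
with $C$ independent of $i_0$. The right side tends to zero as $l\to\infty$.
\hfill$\square$

\medskip
Let $\chi$ be smooth and nondecreasing, equal to $0$ for $t\le0$, positive for
$t>0$ and equal to $1$ for $t\ge1$. Choose the unit of time so that
$T\ge\beta+2$, all the constants above being taken in this unit. The signal is
\begin{align}\label{sig}
\lambda(t)=\chi(t)\left(1+F(t)\right),\qquad F=\sum_{i\ge i_0}F_i .
\end{align}
By \eqref{M}, different layers have no frequency in common. Also
\begin{align*}
\int_0^1F_i(t)F_i(t-h)\,\dd t=e_i\psi_i(h),\qquad
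\psi_i(h)=\frac1{M_i}\sum_{l=M_i+1}^{2M_i}\cos2\pi lh .
\end{align*}
For $|h|\le\frac12$ we have
\begin{align}\label{psi}
|\psi_i(h)|\le\min\Big(1,\frac1{2M_i|h|}\Big),\qquad
1-\psi_i(h)\ge\frac1{32}\min\left(1,M_i^2h^2\right).
\end{align}
The first bound comes from summing a geometric progression, and it implies the
second when $M_i|h|\ge1$. When $M_i|h|\le\frac14$, use $|\sin\pi lh|\ge2l|h|$.
In the remaining range, use $1-\psi_i(4h)\le16(1-\psi_i(h))$ and $M_i\ge8$.

For the partial sum $G=\sum_{i=i_0}^NF_i$, the bound \eqref{M} and the
geometric growth of $w_i$ give
\begin{align}\label{der}
\int_0^1G'(t)^2\,\dd t\le Cw_N ,
\end{align}
with $C$ independent of $N$.

\begin{lemma}\label{L3}
For the signal \eqref{sig} and large $n$ we have $R_n\le C/(nJ_n)$.
\end{lemma}
{\bf Proof.} By \eqref{tri} it is enough to estimate one delay
$\tau\in[0,\beta]$ from one process $X$. Define $N$ by $n_N\le4n<n_{N+1}$ and
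put $\delta=(nw_N)^{-1/2}$. Then $J_n\le3w_N$. This is clear if $n\le n_N$, and
otherwise $J_n\le J_{4n}<3w_N$ by the definition of $n_{N+1}$. So it suffices
to reach the risk $C\delta^2$.

Put
\begin{align*}
D(h)=\frac12\int_0^1\left(G(t-h)-G(t)\right)^2\dd t
=\sum_{i=i_0}^Ne_i\left(1-\psi_i(h)\right).
\end{align*}
Let $|h|\le\frac12$ and $v_i=nw_ih^2$. By \eqref{M} and \eqref{psi},
$nD(h)\ge\frac B{32}\sum_{i=i_0}^N\min(nb_i/n_i,v_i)$. For $i>i_0$ the $i$-th
term of this sum is at least
$\frac14\min(b_i,v_i)\ge\frac14(\ln^+v_i-\ln^+v_{i-1})$. The term $i=i_0$ is at
least $\ln^+v_{i_0}$ for large $n$, because $v_{i_0}\le nw_{i_0}$. Summing, we
get
\begin{align}\label{D}
nD(h)\ge\frac B{64}\ln^+\frac{|h|}{\delta}.
\end{align}

On $[T-1,T]$ the intensity of $X$ is $n\mu(t)$, where
$\mu(t)=\lambda_0+1+F(t-\tau)\le\bar\lambda$. Take a uniform grid on
$\mathbb R/\mathbb Z$ with step in $[\delta/2,\delta]$. Let $\tilde\tau$
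maximize $\int_{T-1}^TG(t-u)\,\dd X(t)$ over the grid points $u$. Let
$\tau+h^*$ be the grid point nearest to $\tau$. Then $nD(h^*)\le C$ by
\eqref{der}.

For a grid point $\tau+h$ with $\delta\le|h|\le\frac12$ put
$f(t)=G(t-\tau-h)-G(t-\tau-h^*)$. With integrals over $[T-1,T]$ we have
\begin{align*}
|f|\le1,\qquad \int f\mu\,\dd t=D(h^*)-D(h),\qquad
\int f^2\dd t\le4D(h)+4D(h^*).
\end{align*}
Take $\theta=1/(8\bar\lambda)$. By $e^y-1\le y+y^2$ for $|y|\le1$, and by
\eqref{D},
\begin{align*}
\Pb(\tilde\tau=\tau+h)&\le\Ex\, e^{\theta\int f\dd X}
=\exp\Big\{n\int\big(e^{\theta f}-1\big)\mu\,\dd t\Big\}\\
&\le\exp\Big\{\frac{n\theta}2\big(3D(h^*)-D(h)\big)\Big\}
\le C\Big(\frac{\delta}{|h|}\Big)^4 .
\end{align*}
Summing over the grid shows that the error $\tilde h\in[-\frac12,\frac12]$ of
$\tilde\tau$ modulo $1$ satisfies $\Ex\tilde h^2\le C\delta^2$.

It remains to remove the ambiguity modulo $1$. The mean of $X(T)/n$ is
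$\lambda_0T+\int_0^{T-\tau}\lambda(t)\,\dd t$, and its derivative in $\tau$ is
at most $-\frac12$. So the moment estimator $\tau^\circ$ satisfies
$\Pb(|\tau^\circ-\tau|\ge\frac14)\le2e^{-cn}$. Let $\bar\tau$ be the
representative of $\tilde\tau$ nearest to $\tau^\circ$, projected on $[0,T]$.
If $|\tau^\circ-\tau|<\frac14$, then $|\bar\tau-\tau|\le3|\tilde h|$. Since
$\ln J_n=o(n)$, we obtain
$\Ex(\bar\tau-\tau)^2\le C\delta^2+Ce^{-cn}\le C\delta^2$. \hfill$\square$

\begin{lemma}\label{L4}
For the signal \eqref{sig} there is an integer $K$ such that
$R_n\ge c/(nJ_{Kn})$ for large $n$.
\end{lemma}
{\bf Proof.} We compare two mixtures by the second moment method. A small
$\eta>0$ will be chosen first, and then an integer $K\ge\eta^{-2}$. Define $N$
by $n_N\le Kn<n_{N+1}$, so that $w_N\le J_{Kn}$. Put
$\delta=\eta(nw_N)^{-1/2}$ and $W=F-G$. Fix $\vt^0\in\Theta$ and let $\pi_\pm$
be the uniform laws on the discs of radius $\delta$ with centers
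$\vt^0\pm(2\delta,0)$. The discs are at distance $2\delta$ from each other. If
the two mixtures of the laws of $X^n$ are at total variation distance at most
$\frac12$, then the usual reduction to testing gives $R_n\ge\delta^2/4$, which
proves the lemma.

\emph{The first $N$ layers.} Write $\tau_j=\tau_j(\vt)$ and
$\tau_j^0=\tau_j(\vt^0)$. Replace the intensity of $X_j$ by
\begin{align}\label{mod}
n\lambda_0+n\chi(t-\tau_j^0)\Big[\tfrac12+G(t-\tau_j^0)\Big]
+n\chi(t-\tau_j^0)\Big[\tfrac12+W(t-\tau_j)\Big].
\end{align}
Both brackets are nonnegative by Lemma \ref{L2}. For $\vt$ in the discs,
\eqref{der} and ${\cal K}(u,v)\le(u-v)^2/v$ show that the divergence of the
true law from the new one is at most $Cn\delta^2w_N=C\eta^2$. Here $C$ does not
depend on $K$. By Pinsker's inequality we can fix $\eta$ so that the total
variation distance is at most $\frac18$.

\emph{The other layers.} The processes \eqref{mod} can be produced from
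processes with intensities $n[\frac12+W(t-\tau_j)]$ on $[0,\lceil T\rceil]$, by
thinning and adding independent events. Neither operation depends on $\vt$.
Let $P_\pm$ be the mixtures of the laws of these last processes, and let $P_0$
be the law with constant intensities $n/2$. It suffices to prove that
$\Ex_0(\dd P_\pm/\dd P_0)^2\le1+\frac1{16}$, since then each $P_\pm$ is within
$\frac18$ of $P_0$.

Let $\vt,\vt'$ be independent, both with law $\pi_+$ or both with law $\pi_-$,
and put $h_j=\tau_j(\vt)-\tau_j(\vt')$. The second moment equals
\begin{align*}
\Ex\exp\Big\{2n\lceil T\rceil\sum_{j=1}^k\sum_{i>N}e_i\psi_i(h_j)\Big\}.
\end{align*}
Put $z_N=0$ and $z_i=\ln(\delta M_i)$ for $i>N$. Then $z_i-z_{i-1}\ge b_i/4$.
For $i>N+1$ this is \eqref{M}, and for $i=N+1$ it follows from
$\delta^2M_i^2\ge\eta^2Ke^{b_i}/b_i$. Also $ne_i\le Bb_i/K$ for $i>N$. With
$y_j=\ln^+(\delta/|h_j|)$, the bound \eqref{psi} gives
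\begin{align*}
n\sum_{i>N}e_i|\psi_i(h_j)|
&\le\frac{4B}K\sum_{i>N}(z_i-z_{i-1})\min\left(1,e^{y_j-z_i}\right)\\
&\le\frac{4B}K\int_0^\infty\min\left(1,e^{y_j-z}\right)\dd z
=\frac{4B}K(1+y_j).
\end{align*}
A circle meets a disc of radius $\delta$ in length at most $2\pi\delta$. So
$\tau_j(\vt)$ has density at most $2\nu/\delta$, and
$\Pb(y_j>y)\le4\nu e^{-y}$. Put $\theta=8kB\lceil T\rceil/K$. If $\theta<1$,
then by convexity the second moment is at most
\begin{align*}
\max_j\Ex\, e^{\theta(1+y_j)}\le e^\theta\Big(1+\frac{4\nu\theta}{1-\theta}\Big).
\end{align*}
This is less than $1+\frac1{16}$ for large $K$. \hfill$\square$

\medskip
Lemmas \ref{L2}--\ref{L4} give a), and Theorem \ref{T1} is proved.

\begin{corollary}\label{C1}
Let $1\ge\ve_n\downarrow0$. There are signals satisfying $\mathscr L$ with
$R_n=O(\ve_n^2)$ if and only if $\sum n^{-2}\ln(1/\ve_n)<\infty$. They can be
taken continuous.
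\end{corollary}
{\bf Proof.} For sufficiency apply a) with $J_n=\ve_n^{-2}$. For necessity
apply b) with $J_n=\ve_n^{-1}$, together with Markov's inequality.
\hfill$\square$

\section{The exact constant}

Convergence of a series does not depend on constant factors, so Theorem
\ref{T1} does not show what is gained by adding detectors. To see this we fix
the height and the duration of the signals,
\begin{align}\label{cl}
0\le\lambda_j\le A_j,\qquad\lambda_j(t)=0\quad\hbox{for }t\notin(0,S],
\end{align}
where $A_j>0$ and $0<S\le T-\beta$, and ask how large the series can be.

Let $\phi(u)=u\ln u$ and put
\begin{align*}
\Cp_j&=S\max_{0\le p\le1}\left[p\,\phi(\lambda_0+A_j)+(1-p)\phi(\lambda_0)
-\phi(\lambda_0+pA_j)\right],\\
\Cp_*&=\min\Big\{\frac12\sum_{j=1}^k\Cp_j,\ \ \sum_{j=1}^k\Cp_j-\max_j\Cp_j\Big\}.
\end{align*}
The number $\Cp_j/S$ is the capacity of the Poisson channel, found by Kabanov
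\cite{Ka} and Davis \cite{Da}.

Call a nondecreasing sequence $L_n\ge0$, $n\ge m$, \emph{attainable} if there
are signals \eqref{cl}, the same for all $n$, and estimators such that
\begin{align*}
\sup_{\vt\in\Theta}\Pb_\vt\left(\|\bar\vt_n-\vt\|>e^{-L_n}\right)\le\frac1n
\qquad\hbox{for all }n\ge m.
\end{align*}

\noindent Condition $\mathscr G$. {\it The closure of $\Theta$ meets no line
through two detectors.}

\medskip
Under this condition each map $\vt\mapsto(\tau_j,\tau_l)$, $j\ne l$, is
injective on the closure of $\Theta$ and has a nonsingular Jacobian there. By
compactness there is a constant $\rho$ such that, for all $j\ne l$ and
$\vt,\vt'\in\Theta$,
\begin{align}\label{bil}
\|\vt-\vt'\|\le\rho\max\left(|\tau_j(\vt)-\tau_j(\vt')|,\,
|\tau_l(\vt)-\tau_l(\vt')|\right).
\end{align}

\begin{theorem}\label{T2}
Assume $\mathscr G$ and let $0<\ve<\Cp_*$. There is $m_0$ such that, for
$m\ge m_0$, every nondecreasing sequence $L_n\ge0$, $n\ge m$, is
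\begin{align*}
\hbox{attainable if }\sum_{n\ge m}\frac{L_n}{n^2}\le\Cp_*-\ve,\qquad
\hbox{not attainable if }\sum_{n\ge m}\frac{L_n}{n^2}\ge\Cp_*+\ve .
\end{align*}
\end{theorem}
{\bf Proof.} A change of the unit of time leaves $\Cp_j$ unchanged, so let
$S=1$. Let $p_j\in(0,1)$ give the maximum in $\Cp_j$ and put
$\bar\mu_j=\lambda_0+p_jA_j$.

\medskip\noindent\emph{Necessity.} The equation for the maximum gives
${\cal K}(\lambda_0,\bar\mu_j)={\cal K}(\lambda_0+A_j,\bar\mu_j)=\Cp_j$. By
convexity, ${\cal K}(u,\bar\mu_j)\le\Cp_j$ for
$\lambda_0\le u\le\lambda_0+A_j$.

Let $\vt$ be uniform on a disc in $\Theta$ of diameter $\nu\eta$. The signal at
detector $j$ then lies in a fixed interval of length at most $1+\eta$. In
\eqref{kl} take the reference intensity $\bar\mu_j$ on this interval and
$\lambda_0$ outside. Lemma \ref{L1} applies with $d=2$ and
$\Gamma\le(1+\eta)\sum_j\Cp_j$.

Next let $\vt$ run over a short arc, inside this disc, of a circle centered at
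$\vt_l$. Let $U$ be a Cartesian coordinate that parametrizes the arc, and take
it uniform. The law of $X_l$ does not depend on $U$, so we use its own intensity
as the reference. Lemma \ref{L1} now applies with $d=1$ and
$\Gamma\le(1+\eta)\sum_{j\ne l}\Cp_j$.

Take $q=1-1/m$. For a fixed rational $a>1$ and large $m$, every attainable
sequence thus satisfies
\begin{align*}
\sum_{n\ge m}\frac{L_n}{n^2}\le\Big(1+\frac1m\Big)
\frac{(1+\eta)\,\Cp_*\,a\ln a+C(\eta,a)/m}{a(1-1/m)-1}.
\end{align*}
The right side tends to $\Cp_*$ if we let $m\to\infty$, and then $a\downarrow1$
and $\eta\downarrow0$.

\medskip\noindent\emph{Sufficiency.} We give each level of intensity its own
segment of time, as is done for broadcast channels (cf. \cite{LTU}). Each
segment carries an on--off pattern of the kind used by Wyner \cite{W}. We
choose first $\eta$ small and then $m_0$ large, both independently of $(L_n)$.
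The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\eta$, $m$,
$i$ or $(L_n)$.

{\it Step 1: the segments.} For $i\ge1$ put $x_i=m(1+\eta)^{i-1}$ and
$\ell_i=L_{\lfloor x_{i+1}\rfloor}$, and let $\ell_0=0$. Define
\begin{align*}
\delta_i=x_{i+1}^{-1/5}e^{-\ell_i}\quad(i\ge0),\qquad
s_i=\frac{\ell_i-\ell_{i-1}}{x_i(\Cp_*-\ve/2)}+x_i^{-1/6}\quad(i\ge1),
\end{align*}
and $s_0=m^{-1/6}$. Changing the order of summation, we get
\begin{align*}
\sum_{i\ge1}\frac{\ell_i-\ell_{i-1}}{x_i}
=(1+\eta)\sum_{i\ge1}\ell_i\int_{x_{i+1}}^{x_{i+2}}\frac{\dd x}{x^2}
\le(1+\eta)(\Cp_*-\ve).
\end{align*}
So $\sum s_i\le1$, and $(0,1]$ contains consecutive intervals
$\Delta_0=(0,s_0],\Delta_1,\ldots$ of lengths $s_0,s_1,\ldots$ Note that
$\delta_i\le\delta_{i-1}\le m^{-1/30}s_i$.

{\it Step 2: the signals.} Put $\lambda_j=A_j$ on $\Delta_0$. For $i\ge1$ divide
$\Delta_i$ into $Q=\lceil\rho s_i/\delta_i\rceil$ cells of equal length
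$\omega_i\in[\delta_i/(2\rho),\delta_i/\rho]$. There is an indicator
$\xi=\xi_{ij}$ of a union of cells such that
\begin{align}\label{xi}
\Big|\int\xi\,\dd t-p_js_i\Big|\le\eta s_i,\qquad
\int\xi(t)\xi(t-h)\,\dd t\le(p_j^2+\eta)s_i\quad\hbox{for }|h|\ge\omega_i .
\end{align}
Indeed, keep the cells independently with probability $p_j$. The second
integral is linear in $h$ between multiples of $\omega_i$, so only these
multiples need to be checked. By the bounded differences inequality,
\eqref{xi} fails with probability at most $(Q+2)e^{-\eta^2Q/2}$. This is less
than $1$, because $Q\ge\rho m^{1/30}$. Put $\lambda_j=A_j\xi_{ij}$ on
$\Delta_i$, and $\lambda_j=0$ outside all the segments.

{\it Step 3: the estimator.} Let $x_N\le n<x_{N+1}$. We construct
$\vt^{(0)},\ldots,\vt^{(N)}$ with errors at most $\delta_0,\ldots,\delta_N$
outside an event of probability $1/n$. This suffices, since
$\delta_N\le e^{-L_n}$.

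Let $\bar\tau_j$ be the first time at which $X_j(t)-n\lambda_0t\ge n^{3/4}$, or
$T$ if there is none. With probability at least $1-Ce^{-c\sqrt n}$ all the
processes stay at distance less than $n^{3/4}$ from their means on $[0,T]$.
Then $0\le\bar\tau_j-\tau_j\le2n^{-1/4}/A_j$, and \eqref{tri} gives $\vt^{(0)}$
with error at most $\delta_0=m^{-1/5}$.

For $i\ge1$ fix a maximal $\eta\delta_i$-separated set
${\cal N}_i\subset\Theta$. For $\vt'\in{\cal N}_i$ write $\tau'_j=\tau_j(\vt')$
and
\begin{align*}
Z_j(\vt')=\int_{\Delta_i+\tau_j'}
\ln\frac{\lambda_0+A_j\xi_{ij}(t-\tau_j')}{\bar\mu_j}\,\dd X_j(t).
\end{align*}
Say that $\vt'$ is \emph{accepted} if $Z_j(\vt')\ge ns_i(\Cp_j-\sqrt\eta)$ for
all $j$. Let $\vt^{(i)}$ be an accepted point within $2\delta_{i-1}$ of
$\vt^{(i-1)}$, or an arbitrary point if there is none.

Let $\vt^*$ be the point of ${\cal N}_i$ nearest to $\vt$. Let $E_i$ be the
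event that $\vt^*$ is not accepted, or that some $\vt'$ with
$\delta_i<\|\vt'-\vt\|\le3\delta_{i-1}$ is accepted. Outside $E_i$, the bound
$\|\vt^{(i-1)}-\vt\|\le\delta_{i-1}$ implies $\|\vt^{(i)}-\vt\|\le\delta_i$.

{\it Step 4: the probability of $E_i$.} For all the points involved,
$h_j=\tau_j'-\tau_j$ satisfies $|h_j|\le\eta s_i$. So on $\Delta_i+\tau_j'$ the
true intensity $n\mu_j(t)$ equals $n\lambda_0+nA_j\xi_{ij}(t-\tau_j)$ outside a
set of length $\eta s_i$.

For $\vt'=\vt^*$ we have $|h_j|\le C\eta\omega_i$, and hence
\begin{align*}
\int|\xi_{ij}(t)-\xi_{ij}(t-h_j)|\,\dd t\le(Q+1)|h_j|\le C\eta s_i .
\end{align*}
With \eqref{xi} this gives $\Ex Z_j(\vt^*)=ns_i(\Cp_j+O(\eta))$. The integrand
of $Z_j$ is bounded, so by Bernstein's inequality $\vt^*$ is rejected with
probability at most $ke^{-c\eta ns_i}$.

If $|h_j|\ge\omega_i$, then \eqref{xi} gives
\begin{align*}
\ln\Ex\, e^{Z_j(\vt')}=\frac{nA_j}{\bar\mu_j}\int_{\Delta_i+\tau_j'}
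\left(\xi_{ij}(t-\tau_j')-p_j\right)\mu_j(t)\,\dd t\le C\eta ns_i .
\end{align*}
So the $j$-th test is passed with probability at most
$\exp\{-ns_i(\Cp_j-2\sqrt\eta)\}$. The tests are independent for different $j$.

If $\|\vt'-\vt\|>\delta_i$, then by \eqref{bil} at most one detector $l$ has
$|h_l|<\omega_i$. Put $r=\delta_{i-1}/\delta_i$. Comparing areas, at most
$C\eta^{-2}r^2$ points of ${\cal N}_i$ lie within $3\delta_{i-1}$ of $\vt$.
Those with $|h_l|<\omega_i$ lie in a ring of width $C\delta_i$, so there are at
most $C\eta^{-2}r$ of them. Since $n\ge x_i$, we have
$r\le2\exp\{ns_i(\Cp_*-\ve/2)\}$. Finally, $\sum_j\Cp_j\ge2\Cp_*$ and
$\sum_{j\ne l}\Cp_j\ge\Cp_*$. Therefore
\begin{align*}
\Pb_\vt(E_i)\le ke^{-c\eta ns_i}
+C\eta^{-2}\exp\left\{-ns_i\left(\ve/2-2k\sqrt\eta\right)\right\}.
\end{align*}
Here $ns_i\ge n^{5/6}$ and $N\le1+\ln n/\ln(1+\eta)$. The total probability of
error is thus at most $1/n$ when $m_0$ is large. \hfill$\square$

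\medskip
If all $A_j$ are equal, then $\Cp_*=k\,\Cp_1/2$. Now apply the proof of
necessity to $U=\tau_j$ and the single process $X_j$. It shows that the series
for an estimator of $\tau_j$ based on $X_j$ alone cannot exceed $\Cp_1+\ve$. In
this sense the network finds $k/2$ times as many digits of the position as any
detector can find of its own arrival time. In the smooth case, by contrast,
separate estimation of the arrival times already gives the optimal rate
\cite[Section 3]{CK}.

\section{The explosion case}

Condition $\mathscr L$ cannot be weakened for monotone fronts.

\begin{proposition}
Let all detectors have the same signal $\lambda$. Suppose that it is integrable
and nonincreasing on $(0,T]$ and does not satisfy $\mathscr L$. Then there are
a sequence $J_n\uparrow\infty$ violating \eqref{ser} and estimators with
$\sup_\vt\Pb_\vt(\|\bar\vt_n-\vt\|^2>J_n^{-1})\to0$.
\end{proposition}
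{\bf Proof.} For small $u>0$ define $h(u)$ by
$\int_0^{h(u)}\lambda(t)\,\dd t=u$. Monotonicity gives $\lambda(t)\le C/t$, so
for small $u_0$
\begin{align*}
\int_0^{u_0}\ln\frac1{h(u)}\,\dd u
=\int_0^{h(u_0)}\lambda(t)\ln\frac1t\,\dd t=\infty .
\end{align*}
Hence the series $\sum n^{-2}\ln(1/h(b/n))$, taken over large $n$, diverges for
every fixed $b$. It still diverges if $b=b_n\to\infty$ slowly enough. Put
$u_n=\min_{l\le n}b_l/l$ and $h_n=h(u_n)$. Then $h_n\downarrow0$,
$nu_n\to\infty$ and $\sum n^{-2}\ln(1/h_n)=\infty$. Call $n$ \emph{good} if
$h_n\le n^{-3}$. The other $n$ contribute a finite sum, so the series over good
$n$ diverges.

For good $n$, let $\bar\tau_j$ be the first event of $X_j$ that is followed by
another within time $h_n$. Such a pair occurs in $[0,\tau_j]$ with probability
at most $n^2\lambda_0^2Th_n\to0$. The number of events in
$[\tau_j,\tau_j+h_n]$ is Poisson with mean at least $nu_n\to\infty$. Therefore
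$|\bar\tau_j-\tau_j|\le h_n$ with probability tending to $1$, uniformly in
$\vt$.

For arbitrary large $n$, thin the observations to the last good level $n'\le n$,
apply \eqref{tri}, and take $J_n=1/h_{n'}$. \hfill$\square$

\section{Discussion}

Theorem \ref{T1} describes the rates for which $J_n$ is monotone, as it is in
all the cases listed in \cite{CK}. We do not claim that $1/(nR_n)$ is of the
order of a monotone sequence for every signal. For upper bounds this does not
matter, and Corollary \ref{C1} is a complete answer.

Theorem \ref{T2} concerns the probability of a large error. The best constant
for the mean square error may be smaller. The necessity part does not use
$\mathscr G$, but the sufficiency part does. For a source on the line through
two detectors, the two circles of equal delay are tangent and \eqref{bil}
fails. We do not know the exact constant in that case.

The estimators of Sections 2 and 3 search over grids, which can be very large.
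It would be useful to know whether the same rates can be reached by a procedure
as simple as the One-step MLE of \cite{CK}.

\end{document}
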